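\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{A}

\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}

\title[A short proof for the GMFG equations]
{On the Graphon Mean Field Game Equations: A Short Proof of Unique Solvability for Quadratic Control Cost and Monotone Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of unique solvability for the Graphon Mean Field Game equations of Caines, Ho, Huang, Jian and Song (torus, smooth data, quadratic control cost, bounded Lipschitz coupling). No cost satisfies their monotonicity hypothesis as printed, so two repairs of it are treated. Under Lasry--Lions monotonicity on measurable flows, no further hypothesis is needed. Under monotonicity at one cluster only, we also assume equicontinuity in the cluster index, and we show that existence can fail without it.
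\end{abstract}

\maketitle

\section{Introduction}

In Mean Field Game (MFG) theory (Huang, Malham\'e and Caines \cite{HMC06}; Lasry and Lions \cite{LL07}), an equilibrium of a large population is described by a Hamilton-Jacobi-Bellman (HJB) equation coupled to a Fokker-Planck-Kolmogorov (FPK) equation. The Graphon MFG (GMFG) equations \cite{CH21} have one such pair for each cluster $\alpha\in[0,1]$ of a network. Caines, Ho, Huang, Jian and Song study them on the torus with quadratic control cost. Their main result \cite[Theorem 17]{CHHJS} asserts that there is a unique solution which has a classical value function and is continuous in $\alpha$. (We use the numbering of the arXiv version.)

The proof in \cite{CHHJS} goes from the population to the gradient of the value function, and from this gradient back to the population. It needs parabolic H\"older estimates, a differentiated equation, and sensitivity results for both steps before Schauder's theorem is applied. The analysis in \cite{CH21} relies on a contraction condition. Lacker and Soret \cite{LS23} and Djete \cite{Dje26} allow much more general dynamics and use compactness of relaxed controls. They obtain equilibria for almost every cluster, rather than classical solutions.

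In this work the unknown is the density $Z$ of the law of the agents' paths with respect to Wiener measure. The best response $\Phi(Z)$ is an explicit exponential, and one identity shows that
$$Z\mapsto \log Z-\log\Phi(Z)$$
is a monotone operator when the coupling is monotone. Uniqueness is then immediate, and existence follows from the minimax theorem for matrices. We never compare the gradients of two value functions, or the solutions of FPK equations with different drifts. The only parabolic estimate used is the gradient bound for the heat semigroup, and no result of \cite{CHHJS} is used.

We keep the regularity assumptions A1 and A2 of \cite{CHHJS} and its solution space. Its monotonicity assumption has to be restated, since no cost satisfies it as printed (Section \ref{s:ass}). The printed theorem is therefore vacuously true. Our main result, Theorem \ref{t:main}, proves its conclusion under each of two repairs.
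\begin{itemize}
\item The first is the Lasry--Lions condition, integrated over the clusters and imposed on measurable flows. No further hypothesis is needed.
\item The second asks for monotonicity at one cluster only, which is what the uniqueness proof of \cite{CHHJS} uses. Here we also assume that the costs are equicontinuous in $\alpha$, as they are in the graphon example of \cite{CHHJS}.
\end{itemize}
The added hypothesis in the second case cannot be dropped (Proposition \ref{p:counter}). In particular, existence under A1 and A2 alone, stated in \cite[Theorem 16]{CHHJS}, is false. Theorem \ref{t:schauder} is a corrected version.

The ingredients are known. The Hopf-Cole transform is applied to quadratic MFG in \cite{Gue12} and, with the Feynman-Kac formula, in \cite{CHHJS}. Lemma \ref{l:fpk} is Doob's $h$-transform. Changes of measure and entropy on path space appear in \cite{CL15, BCDN19}. The existence argument is Minty's method \cite{Min62}, with the standard minimax proof of a lemma of Debrunner and Flor \cite{DF64}. That method is applied to MFG equations in \cite{FG18, FGU25}, and variational inequalities on measures are used in \cite{BEVZ26}. The uniqueness argument is an entropic form of that of \cite{LL07}. What we add is the application of Minty's method to path densities, where it requires no regularization and no compactness in $\alpha$, together with the counterexample.

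Section \ref{s:ps} states the problem and Section \ref{s:reg} solves it for a frozen cost. Existence is proved in Section \ref{s:exist} and uniqueness in Section \ref{s:unique}. Section \ref{s:conclusion} has some remarks, and the Appendix contains the counterexample, on which no other proof depends.

\section{Problem setup}\label{s:ps}

Let $\T^d=\mathbb R^d/\mathbb Z^d$ and $Q=[0,T]\times[0,1]\times\T^d$. We write $|\cdot|_0$ for the supremum norm, $|f|_{0,0,1}=|f|_0+\sum_i|\partial_{x_i}f|_0$, and $f(\alpha)=f(\cdot,\alpha,\cdot)$. The space $C^{1,0,2}$ consists of the functions $v$ such that $v$, $\partial_tv$, $\nabla v$ and $\nabla^2v$ are continuous on $Q$.

Let $\mathcal P_1(\T^d)$ be the compact space of probability measures with the $1$-Wasserstein metric $d_1$, and let $\langle m,\varphi\rangle=\int\varphi\,dm$. By duality, $d_1(m,m')$ is the supremum of $\langle m-m',\varphi\rangle$ over $1$-Lipschitz $\varphi$ with $\varphi(0)=0$. A \emph{flow} is a Borel map $\mu:[0,T]\times[0,1]\to\mathcal P_1(\T^d)$. Set
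$$\rho(\mu_1,\mu_2)=\sup_{t,\alpha}d_1(\mu_1(t,\alpha),\mu_2(t,\alpha)),\qquad
[\mu]_{1/2}=\sup_{t\ne s,\,\alpha}\frac{d_1(\mu(t,\alpha),\mu(s,\alpha))}{|t-s|^{1/2}},$$
and let $S^{1/2}$ be the set of flows with $[\mu]_{1/2}<\infty$. As in \cite{CHHJS}, its elements need not be continuous in $\alpha$.

The data are a function $b:Q\to\mathbb R$, probability densities $m_0(\alpha,\cdot)$ on $\T^d$, and a cost $\ell_1[\mu]:Q\to\mathbb R$ depending on the flow $\mu$. The graphon enters only through $\ell_1$. An agent using the control $\mathbf a$ has drift $\nabla b+\mathbf a$ and running cost $\frac12|\mathbf a|^2+\ell_1[\mu]$. After substituting the minimizer $\mathbf a^*=-\nabla v$, the GMFG equations are
\begin{align}
&\partial_tv+\nabla b\cdot\nabla v-\tfrac12|\nabla v|^2+\tfrac12\Delta v+f=0, && v(T)=0,\label{eq:hjb}\\
&\partial_t\mu=-\operatorname{div}_x\big((\nabla b-\nabla v)\mu\big)+\tfrac12\Delta\mu, && \mu(0)=m_0,\label{eq:fpk}
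\end{align}
with $f=\ell_1[\mu]$. A \emph{solution} is a pair
$$(v,\mu)\in C^{1,0,2}\times C([0,T]\times[0,1],\mathcal P_1(\T^d))$$
satisfying these equations for every $\alpha$. As in \cite{CHHJS}, equation \eqref{eq:fpk} is meant weakly. That is, with $\mathcal G=\partial_t+(\nabla b-\nabla v)\cdot\nabla+\frac12\Delta$, for all $\tau\le T$ and $\phi\in C^\infty([0,\tau]\times\T^d)$,
\begin{equation}\label{eq:weak}
\langle\mu(\tau,\alpha),\phi(\tau)\rangle-\langle m_0(\alpha),\phi(0)\rangle=\int_0^\tau\langle\mu(t,\alpha),\mathcal G\phi(t)\rangle\,dt .
\end{equation}

\section{Some regularity results}\label{s:reg}

In this section $b$ and $m_0$ are smooth and the cost $f\in C(Q)$ is frozen. Let $X_t=x+W_t$ modulo $\mathbb Z^d$, where $W$ is the canonical Brownian motion on $[0,T]$. We write $\E_x$ for the expectation with $x$ fixed, and $\E^\alpha=\int\E_x[\,\cdot\,]\,m_0(\alpha,x)\,dx$. The heat semigroup $P_s\varphi(x)=\E_x\varphi(X_s)$ satisfies $\nabla P_s\varphi(x)=\E_x[\varphi(X_s)W_s]/s$, and hence
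\begin{equation}\label{eq:heat}
|\nabla P_s\varphi|_0\le s^{-1/2}|\varphi|_0 .
\end{equation}

\subsection{The HJB equation}
Put $\beta=\partial_tb+\frac12|\nabla b|^2+\frac12\Delta b$ and $c=f+\beta$. By the chain rule, $v$ solves \eqref{eq:hjb} if and only if $w=e^{b-v}$ solves
\begin{equation}\label{eq:lin}
\partial_tw+\tfrac12\Delta w=cw,\qquad w(T)=e^{b(T)} .
\end{equation}

\begin{lemma}\label{l:hjb}
If $f\in C(Q)$ is Lipschitz in $x$, uniformly in $(t,\alpha)$, then \eqref{eq:hjb} has a solution $v\in C^{1,0,2}$.
\end{lemma}

\begin{proof}
The function
\begin{equation}\label{eq:fk}
w(t,\alpha,x)=\E_x\exp\Big\{b(T,\alpha,X_{T-t})-\int_t^Tc(s,\alpha,X_{s-t})\,ds\Big\}
\end{equation}
is positive, continuous on $Q$ and uniformly Lipschitz in $x$. Thus $h=cw$ is also continuous and uniformly Lipschitz in $x$. The identity $e^{-\int_t^Tc}=1-\int_t^Tc(s)e^{-\int_s^Tc}\,ds$ and the Markov property give
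$$w(t)=P_{T-t}e^{b(T)}-I(t),\qquad I(t)=\int_t^TP_{s-t}h(s)\,ds .$$
For $s>t$, the first and second $x$-derivatives of $P_{s-t}h(s)$ are continuous in all variables. By \eqref{eq:heat} applied to $h$ and to $\partial_{x_j}h$, they are $O((s-t)^{-1/2})$. So $I$, $\nabla I$ and $\nabla^2I$ are continuous on $Q$. Since $P_{s-t}h(s)=h(s)+\int_t^s\frac12\Delta P_{s-u}h(s)\,du$, Fubini's theorem gives $I(t)=\int_t^T(h+\frac12\Delta I)(u)\,du$. Hence $w\in C^{1,0,2}$ solves \eqref{eq:lin}, and we take $v=b-\log w$.
\end{proof}

\subsection{Weights on path space}
A \emph{weight} is a positive Borel function $Z(\alpha)=Z(\alpha,x,W)$ such that $\log Z$ is bounded and $\E_xZ(\alpha)=1$ for all $(\alpha,x)$. It defines a flow $\mu^Z$ by
$$\langle\mu^Z(t,\alpha),\varphi\rangle=\E^\alpha[Z(\alpha)\varphi(X_t)] .$$
The duality formula for $d_1$ and the bound $\E_x|W_t-W_s|\le\sqrt{d|t-s|}$ give
\begin{equation}\label{eq:flow}
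[\mu^Z]_{1/2}\le\sqrt d\,|Z|_0,\qquad \rho(\mu^Y,\mu^Z)\le\sqrt d\,|Y-Z|_0 .
\end{equation}
To $f\in C(Q)$ we attach a weight $Z_f$ and a flow $\Gamma f$ by
$$H_f(\alpha)=\int_0^T(f+\beta)(t,\alpha,X_t)\,dt-b(T,\alpha,X_T),\qquad Z_f=\frac{e^{-H_f}}{\E_xe^{-H_f}},\qquad \Gamma f=\mu^{Z_f}.$$

\begin{lemma}\label{l:est}
Let $M>0$ and $r=2(TM+T|\beta|_0+|b|_0)$. There is a constant $C$ such that all $f_1,f_2\in C(Q)$ bounded by $M$ satisfy $|\log Z_{f_i}|_0\le r$ and
\begin{multline*}
|Z_{f_1}(\alpha_1)-Z_{f_2}(\alpha_2)|_0+\sup_td_1\big(\Gamma f_1(t,\alpha_1),\Gamma f_2(t,\alpha_2)\big)\\
\le C\big(|f_1(\alpha_1)-f_2(\alpha_2)|_0+|\alpha_1-\alpha_2|\big).
\end{multline*}
In particular, $\Gamma f$ is a continuous flow for each $f\in C(Q)$.
\end{lemma}

\begin{proof}
If $H$ changes by at most $\varepsilon$ everywhere, then $\log(e^{-H}/\E_xe^{-H})$ changes by at most $2\varepsilon$. Comparing $H_{f_i}$ with $0$ gives the first bound. Comparing $H_{f_1}(\alpha_1)$ with $H_{f_2}(\alpha_2)$ gives the estimate for the weights, since $b$ and $\beta$ are Lipschitz in $\alpha$ and the exponential is Lipschitz on $[-r,r]$. The estimate for the flows follows by duality, since $m_0$ is Lipschitz in $\alpha$. The last claim follows from \eqref{eq:flow} and the uniform continuity of $f$.
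\end{proof}

The next identity yields both existence and uniqueness.

\begin{lemma}\label{l:id}
For all $f_1,f_2\in C(Q)$, all weights $Y_1,Y_2$ and every $\alpha$,
$$\E^\alpha\big[(\log Z_{f_1}-\log Z_{f_2})(Y_1-Y_2)\big]=-\int_0^T\big\langle\mu^{Y_1}-\mu^{Y_2},f_1-f_2\big\rangle(t,\alpha)\,dt .$$
Consequently,
\begin{equation}\label{eq:strict}
\int_0^T\langle\Gamma f_1-\Gamma f_2,f_1-f_2\rangle(t,\alpha)\,dt<0\quad\text{whenever }\Gamma f_1(\cdot,\alpha)\ne\Gamma f_2(\cdot,\alpha).
\end{equation}
\end{lemma}

\begin{proof}
The difference of logarithms equals $-\int_0^T(f_1-f_2)(t,\alpha,X_t)\,dt$ plus a function of $(\alpha,x)$. This function contributes nothing, because $\E_x(Y_1-Y_2)=0$. For \eqref{eq:strict}, take $Y_i=Z_{f_i}$ and use that the logarithm is strictly increasing.
\end{proof}

\subsection{The FPK equation}

\begin{lemma}\label{l:fpk}
Let $f\in C(Q)$, and let $v\in C^{1,0,2}$ solve \eqref{eq:hjb}. Then $e^{b-v}$ is given by \eqref{eq:fk}, and $\Gamma f$ is the unique continuous flow solving \eqref{eq:fpk}.
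\end{lemma}

\begin{proof}
Fix $\alpha$ and omit it. The function $w=e^{b-v}$ solves \eqref{eq:lin}, and the drift $B=\nabla b-\nabla v$ equals $\nabla w/w$. The product rule gives $(\partial_t+\frac12\Delta-c)(w\phi)=w\,\mathcal G\phi$. By It\^o's formula,
\begin{equation}\label{eq:mart}
L_t\phi(t,X_t)-\int_0^tL_s\,\mathcal G\phi(s,X_s)\,ds,\qquad\text{where } L_t=e^{-\int_0^tc(s,X_s)ds}\,\frac{w(t,X_t)}{w(0,x)},
\end{equation}
is a bounded martingale. Taking $\phi=1$, we see that $L$ is a martingale with $L_0=1$. The equality $\E_xL_T=1$ is \eqref{eq:fk} at time $0$, and the same argument applies from any initial time. It follows that $L_T=Z_f$, so that $\langle\Gamma f(t),\varphi\rangle=\E^\alpha[L_t\varphi(X_t)]$. Taking expectations in \eqref{eq:mart} now gives \eqref{eq:weak} for $\Gamma f$.

Let $\delta$ be the difference of two solutions. Choose $\phi(t)=P_{\tau-t}\varphi$ in \eqref{eq:weak}, with $\varphi$ smooth and $|\varphi|_0\le1$, to get
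$$\langle\delta(\tau),\varphi\rangle=\int_0^\tau\langle\delta(t),B\cdot\nabla P_{\tau-t}\varphi\rangle\,dt .$$
By \eqref{eq:heat}, the finite number $V=\sup_te^{-\kappa t}\|\delta(t)\|_{TV}$ satisfies $V\le V|B|_0\int_0^\infty e^{-\kappa s}s^{-1/2}ds$. For large $\kappa$ this forces $V=0$.
\end{proof}

\section{Existence}\label{s:exist}

\subsection{Assumptions}\label{s:ass}
The first two assumptions are those of \cite{CHHJS}.

\begin{assumption}\label{a:data}
The functions $b$ and $m_0$ are smooth.
\end{assumption}

\begin{assumption}\label{a:cost}
For $\mu\in S^{1/2}$, the function $\ell_1[\mu]$ is continuous on $Q$, $\frac12$-H\"older in $t$ and $C^2$ in $x$. There is $M>0$ such that, on $S^{1/2}$,
$$|\ell_1[\mu]|_{0,0,1}\le M,\qquad|\ell_1[\mu_1]-\ell_1[\mu_2]|_{0,0,1}\le M\rho(\mu_1,\mu_2).$$
\end{assumption}

The third assumption of \cite{CHHJS} asks for an $\alpha$ such that
\begin{equation}\label{eq:printed}
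\big\langle\mu_1-\mu_2,\ell_1[\mu_1]-\ell_1[\mu_2]\big\rangle(t,\alpha)>0
\end{equation}
for all $t$ and all continuous flows $\mu_1\ne\mu_2$. Two distinct flows can agree at $t=0$, and then the left side vanishes there for every $\alpha$. So the condition never holds, even if $\alpha$ may depend on the pair. We set
$$D_\alpha(\mu_1,\mu_2)=\int_0^T\big\langle\mu_1-\mu_2,\ell_1[\mu_1]-\ell_1[\mu_2]\big\rangle(t,\alpha)\,dt$$
and consider two replacements, neither of which requires strict inequality. The first is the graphon form of the Lasry--Lions condition, as in \cite{LS23, Dje26}. The second keeps the single cluster of \eqref{eq:printed}.

\begin{assumption}\label{a:mono}
For all $\mu_1,\mu_2\in S^{1/2}$, we have $\int_0^1D_\alpha(\mu_1,\mu_2)\,d\alpha\ge0$.
\end{assumption}

\begin{assumption}\label{a:one}
For any distinct continuous $\mu_1,\mu_2\in S^{1/2}$, there is an $\alpha$ with $\mu_1(\cdot,\alpha)\ne\mu_2(\cdot,\alpha)$ and $D_\alpha(\mu_1,\mu_2)\ge0$.
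\end{assumption}

The last assumption is used only when A\ref{a:mono} is not available.

\begin{assumption}\label{a:equi}
For each $R>0$, we have $|\ell_1[\mu](\alpha)-\ell_1[\mu](\alpha')|_0\to0$ as $|\alpha-\alpha'|\to0$, uniformly over continuous flows with $[\mu]_{1/2}\le R$.
\end{assumption}

\begin{proof}[Example]
The model cost of \cite{CHHJS} is
$$\ell_1[\mu](t,\alpha,x)=\int_0^1g(\alpha,\alpha')\,\langle\mu(t,\alpha'),\ell_2(x,\cdot)\rangle\,d\alpha' .$$
Let $\ell_2$ be smooth and let the graphon $g$ be continuous. Then A\ref{a:cost} follows from the duality formula for $d_1$, and A\ref{a:equi} from the uniform continuity of $g$. If $g$ and $\ell_2$ are symmetric positive semidefinite kernels, so is their product, and A\ref{a:mono} holds. The graphons $g\equiv p\ge0$ and $g=1-\max\{\alpha,\alpha'\}$ are of this kind.
\end{proof}

By Lemmas \ref{l:hjb} and \ref{l:fpk}, under A\ref{a:data} and A\ref{a:cost} a solution exists as soon as some $\mu\in S^{1/2}$ satisfies
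\begin{equation}\label{eq:fix}
\mu=\Gamma\ell_1[\mu].
\end{equation}
The next two subsections solve \eqref{eq:fix} independently of each other.

\subsection{Existence by Minty's method}

\begin{theorem}\label{t:minty}
Under A\ref{a:data}, A\ref{a:cost} and A\ref{a:mono}, the GMFG equations have a solution.
\end{theorem}

\begin{proof}
Let $K$ be the convex set of weights with $|\log Z|_0\le r$, where $r$ is as in Lemma \ref{l:est}. Its elements are functions, not equivalence classes. For $Z\in K$ put
$$\Phi(Z)=Z_{\ell_1[\mu^Z]},\qquad F(Z)=\log Z-\log\Phi(Z).$$
By \eqref{eq:flow}, A\ref{a:cost} and Lemma \ref{l:est}, $\Phi$ maps $K$ into $K$, and $F$ is continuous for the norm $|\cdot|_0$.

Let $L^2$ be the Hilbert space with inner product $(U,V)=\int_0^1\E^\alpha[UV]\,d\alpha$. The image of $K$ in $L^2$ is closed. Indeed, a limit point has a Borel version with values in $[e^{-r},e^r]$, which we reset to $1$ on the null set of $(\alpha,x)$ where $\E_xZ(\alpha)\ne1$. Being also convex and bounded, this image is weakly compact. By Lemma \ref{l:id} and A\ref{a:mono},
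\begin{equation}\label{eq:monotone}
(F(Y)-F(Z),Y-Z)=(\log Y-\log Z,Y-Z)+\int_0^1D_\alpha(\mu^Y,\mu^Z)\,d\alpha\ge0 .
\end{equation}

\emph{Step 1. There is $Z\in K$ such that}
\begin{equation}\label{eq:vi}
(F(Y),Y-Z)\ge0\quad\text{for all }Y\in K .
\end{equation}
Each $Y$ imposes a weakly closed condition on $Z$, so it suffices to treat finitely many $Y_1,\dots,Y_n$. The matrix $a_{ij}=(F(Y_i),Y_i-Y_j)$ satisfies $a_{ij}+a_{ji}\ge0$ by \eqref{eq:monotone}. With $p$ and $q$ ranging over probability vectors, von Neumann's minimax theorem gives
$$\max_p\min_q\,q^{\top}ap=\min_q\max_p\,q^{\top}ap\ge\min_q\,q^{\top}aq\ge0 .$$
For a maximizing $p$, the weight $Z=\sum_jp_jY_j$ has $(F(Y_i),Y_i-Z)=\sum_ja_{ij}p_j\ge0$ for every $i$.

\emph{Step 2. Every $Z\in K$ satisfying \eqref{eq:vi} has $\Phi(Z)=Z$ almost everywhere.}
Take $Y=Z+\varepsilon(\Phi(Z)-Z)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives
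$$(\log Z-\log\Phi(Z),\Phi(Z)-Z)\ge0,$$
and the integrand is negative wherever $\Phi(Z)\ne Z$.

\emph{Step 3.} Take $Z$ from Step 1 and let $Z^*=\Phi(Z)$. By Step 2, $Z^*=Z$ almost everywhere, so $Z^*$ also satisfies \eqref{eq:vi}. By Step 2 again, $\Phi(Z^*)=Z^*$ almost everywhere. Therefore the flows
$$\mu:=\mu^{Z^*}=\Gamma\ell_1[\mu^Z]\qquad\text{and}\qquad\mu^{\Phi(Z^*)}=\Gamma\ell_1[\mu]$$
agree for almost every $\alpha$. Both are continuous by Lemma \ref{l:est}, so they agree everywhere. This is \eqref{eq:fix}.
\end{proof}

\subsection{Existence without monotonicity}
We use Schauder's theorem in the following form: a continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its image is relatively compact.

\begin{theorem}\label{t:schauder}
Under A\ref{a:data}, A\ref{a:cost} and A\ref{a:equi}, the GMFG equations have a solution.
\end{theorem}

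\begin{proof}
By duality, $\mathcal P_1(\T^d)$ is a compact convex subset of the dual $E$ of the space of Lipschitz functions vanishing at $0$. The continuous flows with $[\mu]_{1/2}\le\sqrt d\,e^r$ form a nonempty closed convex subset of $C([0,T]\times[0,1],E)$, whose norm induces $\rho$. By \eqref{eq:flow}, A\ref{a:cost} and Lemma \ref{l:est}, the map $\mu\mapsto\Gamma\ell_1[\mu]$ sends this set continuously into itself. Its image is equicontinuous in $t$ by \eqref{eq:flow}, and in $\alpha$ by Lemma \ref{l:est} and A\ref{a:equi}. The image is thus relatively compact by the Arzel\`a--Ascoli theorem, and Schauder's theorem gives \eqref{eq:fix}.
\end{proof}

\section{Uniqueness of GMFG}\label{s:unique}

\begin{theorem}\label{t:main}
Assume A\ref{a:data} and A\ref{a:cost}. If A\ref{a:mono} holds, or if A\ref{a:one} and A\ref{a:equi} hold, then the GMFG equations have exactly one solution in
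$$C^{1,0,2}\times C([0,T]\times[0,1],\mathcal P_1(\T^d)).$$
The uniqueness assertion does not require A\ref{a:equi}.
\end{theorem}

\begin{proof}
Existence is Theorem \ref{t:minty} or Theorem \ref{t:schauder}. Let $(v_1,\mu_1)$ and $(v_2,\mu_2)$ be solutions. The costs $f_i=\ell_1[\mu_i]$ are continuous by \eqref{eq:hjb}. Lemma \ref{l:fpk} gives $\mu_i=\Gamma f_i$, so $\mu_i\in S^{1/2}$ by \eqref{eq:flow}. By \eqref{eq:strict}, $D_\alpha(\mu_1,\mu_2)$ is negative on the open set $\{\alpha:\mu_1(\cdot,\alpha)\ne\mu_2(\cdot,\alpha)\}$, and it is zero elsewhere. Either of A\ref{a:mono} and A\ref{a:one} forces this set to be empty. Hence $\mu_1=\mu_2$ and $f_1=f_2$, and Lemma \ref{l:fpk} gives $v_1=v_2$.
\end{proof}

\section{Concluding remarks}\label{s:conclusion}

The proofs use only part of A\ref{a:cost}. It is enough that each $\ell_1[\mu]$ be continuous and uniformly Lipschitz in $x$, and that $\mu\mapsto\ell_1[\mu]$ be bounded and continuous for the norm $|\cdot|_0$. The quadratic control cost is essential, as it is in \cite{CHHJS}. We have not treated the variant \cite[Corollary 18]{CHHJS} for costs that are discontinuous in $\alpha$.

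The existence proof of \cite{CHHJS} takes the balls of $S^{1/2}$ to be compact for $\rho$, which would make A\ref{a:equi} a consequence of A\ref{a:cost}. They are not compact: for $d=1$, the flows $\mu_n(t,\alpha)=\delta_{n\alpha}$ have $[\mu_n]_{1/2}=0$ and mutual distances $1/2$. The Appendix shows that no other argument can close this gap. It also shows that A\ref{a:mono} cannot be restricted to continuous flows.

\section{Appendix}

\begin{proposition}\label{p:counter}
Let $d=1$, $b=0$ and $m_0=1$. There is a cost satisfying A\ref{a:cost} for which the GMFG equations have no solution, although any two distinct continuous flows $\mu_1,\mu_2$ have the following properties.
\begin{enumerate}
\item[(i)] $\int_0^1D_\alpha(\mu_1,\mu_2)\,d\alpha>0$.
\item[(ii)] For some $\alpha$ with $\mu_1(\cdot,\alpha)\ne\mu_2(\cdot,\alpha)$, inequality \eqref{eq:printed} holds at every $t$ with $\mu_1(t,\alpha)\ne\mu_2(t,\alpha)$. In particular, A\ref{a:one} holds.
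\end{enumerate}
\end{proposition}

\begin{proof}
\emph{A retraction.} There is a Lipschitz map $\mathcal R$ from the bounded functions on $[0,1]$ to $C([0,1])$ which fixes every continuous function (Lindenstrauss \cite{Lin64}). For completeness, put
$$u_n(\alpha)=\sup_{\alpha'}\big(u(\alpha')-n|\alpha-\alpha'|\big),\qquad\varepsilon_n=|u_n-u|_0,\qquad\mathcal Ru=\sup_{n\ge1}(u_n-\varepsilon_n).$$
The functions $u_n\ge u$ are continuous, and both $u_n$ and $\varepsilon_n$ decrease. For $n\ge k$, the $n$th term of the last supremum exceeds the $k$th by at most $\varepsilon_k-\lim_j\varepsilon_j$. So $\mathcal Ru$ is a uniform limit of finite maxima, and is continuous. Also $|\mathcal Ru-\mathcal Ru'|_0\le3|u-u'|_0$ and $u-\varepsilon_n\le\mathcal Ru\le u$. If $u$ is continuous, then $\varepsilon_n\to0$ and $\mathcal Ru=u$.

\emph{The cost.} Let $e_1,e_2,\dots$ be the functions $\cos2\pi x,\ \sin2\pi x,\ \cos4\pi x,\ \sin4\pi x,\dots$. For a path $m=(m_t)$ of signed measures, put
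$$\Lambda m_t=\sum_j2^{-j}\langle m_t,e_j\rangle e_j,\qquad\|m\|^2=\int_0^T\langle m_t,\Lambda m_t\rangle\,dt=\int_0^T\sum_j2^{-j}\langle m_t,e_j\rangle^2dt .$$
This seminorm separates continuous paths of probability measures, and it vanishes on the uniform path $m_t=dx$.

Since $b$ and $m_0$ do not depend on $\alpha$, we may regard $\Gamma$ as sending functions of $(t,x)$ to paths. Let $\nu=\Gamma e_1$. If $\nu$ were uniform, \eqref{eq:fpk} would give $\Delta v=0$. Then $v$ would not depend on $x$, contrary to \eqref{eq:hjb} with $f=e_1$. Thus $\|\nu\|>0$. Put $h_t=e_1-\Lambda\nu_t$. By the Cauchy--Schwarz inequality,
$$\Big|\int_0^T\langle m_t,h_t\rangle\,dt\Big|\le C_0\|\nu\|\,\|m\|,\qquad C_0=1+\sqrt{2T}/\|\nu\| .$$
Fix an integer $N>C_0^2$ and a continuous $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define
$$\lambda_\mu(\alpha)=1-\chi(N\alpha)\frac{\|\mu(\cdot,N\alpha)\|}{\|\nu\|},$$
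read as $1$ when $N\alpha\ge1$, and
$$\ell_1[\mu](t,\alpha,x)=\sum_j2^{-j}\,\mathcal R\big[\langle\mu(t,\cdot),e_j\rangle\big](\alpha)\,e_j(x)+\mathcal R[\lambda_\mu](\alpha)\,h_t(x).$$
The coefficient $\mathcal R[\langle\mu(t,\cdot),e_j\rangle]$ is continuous in $\alpha$ and bounded by $3$. It is $O(j)$-Lipschitz in $\mu$, and $\frac12$-H\"older in $t$ with constant $O(j[\mu]_{1/2})$. The coefficient $\mathcal R[\lambda_\mu]$ is continuous in $\alpha$, uniformly bounded and Lipschitz in $\mu$. Finally $\nu\in S^{1/2}$, and the $k$th derivative of $e_j$ is $O(j^k)$. Hence A\ref{a:cost} holds. On continuous flows $\mathcal R$ has no effect, and
$$\ell_1[\mu](t,\alpha,\cdot)=\Lambda\mu(t,\alpha)+\lambda_\mu(\alpha)h_t .$$

\emph{Monotonicity.} For distinct continuous flows, let $\sigma(\alpha)=\|(\mu_1-\mu_2)(\cdot,\alpha)\|$, extended by $0$ for $\alpha>1$. Then $D_\alpha\ge\sigma(\alpha)^2-C_0\,\sigma(N\alpha)\sigma(\alpha)$, and therefore
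$$\int_0^1D_\alpha\,d\alpha\ge\big(1-C_0N^{-1/2}\big)\int_0^1\sigma^2\,d\alpha>0 .$$
This proves (i). For (ii), choose $\alpha$ with $\sigma(\alpha)>0$ and $N\alpha>\sup\{\alpha':\sigma(\alpha')>0\}$. Then $\lambda_{\mu_1}(\alpha)=\lambda_{\mu_2}(\alpha)$, so the left side of \eqref{eq:printed} equals $\sum_j2^{-j}\langle(\mu_1-\mu_2)(t,\alpha),e_j\rangle^2$.

\emph{Nonexistence.} Suppose that $(v,\mu)$ is a solution. By Lemma \ref{l:fpk}, the path $m=\mu(\cdot,\alpha)$ satisfies $m=\Gamma(\Lambda m+\lambda h)$ with $\lambda=\lambda_\mu(\alpha)$. For a given $\lambda$ this equation has at most one solution, since two distinct ones would have $\|m-m'\|^2<0$ by \eqref{eq:strict}. For $\lambda=1$ the solution is $\nu$, and for $\lambda=0$ it is the uniform path.

Now $\lambda_\mu(N^{-1})=1$, and $\lambda_\mu(N^{-n-1})=1-\|\mu(\cdot,N^{-n})\|/\|\nu\|$ for $n\ge1$. By induction, $\mu(\cdot,N^{-n})$ equals $\nu$ for odd $n$ and is uniform for even $n$. So $\mu$ is not continuous at $\alpha=0$, which is a contradiction.
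\end{proof}

\begin{thebibliography}{99}

\bibitem{BEVZ26}
E.~Bayraktar, I.~Ekren, L.~Vy, and Z.~Zhang.
\newblock Kullback-Leibler mirror-prox for measure-valued variational inequalities and mean-field equilibria.
\newblock arXiv:2608.10293, 2026.

\bibitem{BCDN19}
J.-D. Benamou, G.~Carlier, S.~Di~Marino, and L.~Nenna.
\newblock An entropy minimization approach to second-order variational mean-field games.
\newblock {\em Math. Models Methods Appl. Sci.}, 29, 2019; arXiv:1807.09078.

\bibitem{CHHJS}
P.~E. Caines, D.~Ho, M.~Huang, J.~Jian, and Q.~Song.
\newblock On the graphon mean field game equations: individual agent affine dynamics and mean field dependent performance functions.
\newblock {\em ESAIM Control Optim. Calc. Var.}, 28, article 24, 2022; arXiv:2009.12144.

\bibitem{CH21}
P.~E. Caines and M.~Huang.
\newblock Graphon mean field games and their equations.
\newblock {\em SIAM J. Control Optim.}, 59:4373--4399, 2021.

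\bibitem{CL15}
R.~Carmona and D.~Lacker.
\newblock A probabilistic weak formulation of mean field games and applications.
\newblock {\em Ann. Appl. Probab.}, 25:1189--1231, 2015.

\bibitem{DF64}
H.~Debrunner and P.~Flor.
\newblock Ein Erweiterungssatz f\"ur monotone Mengen.
\newblock {\em Arch. Math.}, 15:445--447, 1964.

\bibitem{Dje26}
M.~F. Djete.
\newblock Non-exchangeable mean field games with moderate interactions and common noise.
\newblock arXiv:2605.14901, 2026.

\bibitem{FG18}
R.~Ferreira and D.~Gomes.
\newblock Existence of weak solutions to stationary mean-field games through variational inequalities.
\newblock {\em SIAM J. Math. Anal.}, 50, 2018; arXiv:1512.05828.

\bibitem{FGU25}
R.~Ferreira, D.~Gomes, and M.~Ucer.
\newblock Solving mean-field games with monotonicity methods in Banach spaces.
\newblock arXiv:2506.21212, 2025.

\bibitem{Gue12}
O.~Gu\'eant.
\newblock Mean field games equations with quadratic Hamiltonian: a specific approach.
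\newblock {\em Math. Models Methods Appl. Sci.}, 22, 2012; arXiv:1106.3269.

\bibitem{HMC06}
M.~Huang, R.~P. Malham\'e, and P.~E. Caines.
\newblock Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle.
\newblock {\em Commun. Inf. Syst.}, 6:221--251, 2006.

\bibitem{LS23}
D.~Lacker and A.~Soret.
\newblock A label-state formulation of stochastic graphon games and approximate equilibria on large networks.
\newblock {\em Math. Oper. Res.}, 48, 2023; arXiv:2204.09642.

\bibitem{LL07}
J.-M. Lasry and P.-L. Lions.
\newblock Mean field games.
\newblock {\em Japan. J. Math.}, 2:229--260, 2007.

\bibitem{Lin64}
J.~Lindenstrauss.
\newblock On nonlinear projections in Banach spaces.
\newblock {\em Michigan Math. J.}, 11:263--287, 1964.

\bibitem{Min62}
G.~J. Minty.
\newblock Monotone (nonlinear) operators in Hilbert space.
\newblock {\em Duke Math. J.}, 29:341--346, 1962.

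\end{thebibliography}

\end{document}
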